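\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observ}{Observation}

\newcommand{\qab}{\mathsf{ab|cd}}
\newcommand{\qac}{\mathsf{ac|bd}}
\newcommand{\qad}{\mathsf{ad|bc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Every Species Tree on Five or More Taxa Can Mislead ASTRAL-one Under the Duplication-Loss-Coalescence Model with Edge-Specific Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency theorems under the duplication-loss-coalescence (DLCoal) model are a standard justification for applying quartet-based species tree methods to gene families. We show that no assumption on the topology or the edge lengths of a species tree with at least five taxa yields such a theorem if duplication and loss rates may differ between edges. Take any rooted binary species tree, with any positive edge lengths in coalescent units, and order the species of its two root clades arbitrarily. There is an open set of positive rates for which ASTRAL-one and ASTRAL-multi, given true gene trees, converge to the caterpillar defined by the two orders. Thus every internal edge other than the root split can be lost. ASTRAL-one can reach the same limits with one common duplication and loss rate on a clock-like tree, provided that population sizes and external edge lengths can be chosen and that only duplications visible in the pruned locus tree bound coalescence. Finally, with edge-specific rates, three different four-taxon species trees with arbitrarily long edges can give the same distribution of the unrooted single-copy trees that ASTRAL-one samples.
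\end{abstract}

\section{Introduction}
Gene trees disagree with the species tree for several reasons, among them incomplete lineage sorting, gene duplication, and gene loss. Under the multispecies coalescent (MSC), the most probable gene tree can differ from the species tree when some edges are short~\cite{DR}. However, the most probable unrooted quartet is always the correct one~\cite{ADR}, and this makes ASTRAL~\cite{ASTRAL} statistically consistent. The guarantee is known to fail in the presence of gene flow~\cite{SYA} or of gene tree estimation error~\cite{RNW}.

Two variants of ASTRAL accept multi-copy gene trees. ASTRAL-one keeps one random gene per species, and ASTRAL-multi~\cite{RSM} uses all genes. Legried et al.~\cite{LMWR} proved both consistent under duplication and loss alone. Markin and Eulenstein~\cite{ME} then stated that ASTRAL-one is consistent under the DLCoal model of Rasmussen and Kellis~\cite{RK}, which adds a bounded coalescent process. Hill, Legried and Roch~\cite{HLR} treated ASTRAL-multi as well, and gave a sample complexity bound for ASTRAL-one in terms of the shortest edge, the depth, and the two rates. Legried~\cite{Leg} studied anomalous rooted trees under duplication and loss, and simulations have found quartet methods robust to paralogs~\cite{Yan}.

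In this work we ask whether consistency extends to rates that vary between edges, at least for favorable species trees such as those with very long edges. For five or more taxa there are no favorable trees. On every such tree, suitable edge-specific rates make both methods converge to a wrong tree, and each root clade can be rearranged into any caterpillar we choose (Theorem~\ref{thm:main}). On four taxa, with edge-specific rates, no other use of the unrooted trees sampled by ASTRAL-one can repair this (Theorem~\ref{thm:nonid}). For ASTRAL-one the variation can come from population sizes alone, if the external edge lengths can be chosen and the coalescent is bounded only by duplications visible in the pruned locus tree (Theorem~\ref{thm:clock}).

The cause is the genes that were \emph{not} sampled. A duplication forces all lineages below it to coalesce, so the bounded coalescent cannot be computed on the locus tree restricted to four genes, as is done in~\cite{ME}. In particular, the symmetry asserted there for the scenario $(a,b,c)$ of the caterpillar case fails. Our proof has three steps. First, we show that unsampled lineages delay the coalescence of sampled ones. Second, we separate scenarios by ancestral loci, following~\cite{LMWR,ME,HLR}, and find that this delay pushes species with recent paralogs towards the root. Third, we choose rates under which this bias outweighs all the signal inside a root clade.

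Our examples use extreme parameters, and we do not claim that they are typical of real data. All of them have rates per coalescent unit that differ between edges. We make no claim about the model in which these rates are the same everywhere.

\section{Preliminaries}
Species trees are rooted, binary and planted, and have $n\ge4$ leaves. An edge is \emph{external} if it is incident with a leaf. The leaf sets $U$ and $V$ below the two children of the root are the \emph{root clades}. An ordering $X_1,\dots,X_m$ of a root clade defines the rooted caterpillar $(\cdots((X_1,X_2),X_3),\dots,X_m)$. Order both root clades, join the two caterpillars, and forget the root. We call the result a \emph{target caterpillar}.

We write $x\lesssim y$, or $y\gtrsim x$, if $x\le\kappa y$ for a positive constant $\kappa$, and $x\asymp y$ if both $x\lesssim y$ and $y\lesssim x$.

\subsection{Unified DLCoal model}\label{sec:model}

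\paragraph{Species tree.} Each edge $e$ of the species tree $S$ has a duration $t_e$, a population size, and duplication and loss rates $\lambda_e,\mu_e$. Its \emph{length} $\omega(e)>0$ is its duration in coalescent units, that is, normalized by the population size. Gene tree topologies depend on these parameters only through the lengths and the \emph{intensities} $(\alpha_e,\beta_e)=(\lambda_et_e,\mu_et_e)$. We write $\omega(X)$ for the length of the external edge of a species $X$.

\paragraph{Locus tree.} One locus starts at the top of the root edge. Loci duplicate and are lost independently. At a duplication the \emph{mother} locus continues and a \emph{daughter} locus is created. At a speciation each locus continues into both child edges. A lineage \emph{survives} if it has extant descendants, and the locus tree $L$ consists of the surviving lineages.

\paragraph{Gene tree.} A \emph{bound} is a point at the top of the daughter side of a duplication. Descriptions of the model admit two readings, which differ on duplications whose mother side is pruned away.
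\begin{itemize}
\item[(R1)] A duplication carries a bound if both of its sides survive.
\item[(R2)] A duplication carries a bound if its daughter side survives.
\end{itemize}
All results before Section~\ref{sec:clock} hold under each reading. The gene tree $G$ is generated by the \emph{bounded MSC} (b-MSC). This is the MSC on $L$, with one lineage per leaf, conditioned on exactly one lineage arriving at every bound. Lineages that reach the top of $L$ continue to coalesce freely. As usual, $g_{i,j}(x)$ is the probability that $i$ lineages become $j$ in time $x$ without conditioning.

Cutting $L$ at its bounds divides it into \emph{blocks}. A block receives one gene lineage from each of its leaves and from each block directly below it. Hence the coalescent processes in different blocks are independent given $L$. The top block is unconditioned. Every other block is \emph{bounded}, meaning that it is conditioned on delivering a single lineage. A block branches only at speciations, so it has at most one locus lineage at each point of $S$.

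\subsection{Birth-death process}\label{sec:bd}
We use the following standard facts~\cite{Kendall,NMH}. Let $N$ be the number of descendants of one locus across an edge with intensities $(\alpha,\beta)$. Then
\[
\E N=e^{\alpha-\beta},\qquad \E[N(N-1)]=2\alpha\int_0^1e^{(\alpha-\beta)(2-x)}\,dx .
\]
If $\beta=0$, then $N$ is geometric. If $\alpha=\beta$, then $P[N>0]=1/(1+\alpha)$, the law of $N$ given $N>0$ is geometric, and the $j$th factorial moment of $N$ is $j!\,\alpha^{j-1}$. Suppose that each of the $N$ descendants survives independently with probability $\rho$. Then the initial locus survives with probability
\begin{equation}\label{eq:surv}
\frac{\rho e^{\alpha}}{1-\rho+\rho e^{\alpha}}\quad\text{if }\beta=0,
\qquad\qquad
\frac{\rho}{1+\rho\alpha}\quad\text{if }\alpha=\beta .
\end{equation}

Let $p(t)$ be the survival probability of a locus at time $t$ on an edge with duplication rate $\lambda$. Given survival, the pruned tree on that edge is a pure birth process with rate $\lambda p(t)$. Duplications at which only the daughter side survives occur along its lineages as a Poisson process of rate $\lambda(1-p(t))$. The histories below its lineages at the bottom of the edge are independent, each conditioned on survival.

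\subsection{Quartet scores}
Fix species $A,B,C,D$, and let $N_X$ be the number of genes in species $X$. A \emph{sample} is a choice of genes $a,b,c,d$, one from each of these species. Its weight is $W=1/(N_AN_BN_CN_D)$ for ASTRAL-one and $W=1$ for ASTRAL-multi. For a quantity $H$ that depends on the history and the sample, put
\[
\langle H\rangle=\E\sum_{\text{samples}}WH .
\]
We write $\langle H;\ldots\rangle$ when the sum is restricted by further conditions. The \emph{expected score} of a quartet $q\in\{\qab,\qac,\qad\}$ is $\Phi(q)=\langle\one[q\in G]\rangle$. For ASTRAL-one, $\Phi(q)$ is proportional to the probability that a uniformly chosen sample displays $q$, given that a sample exists.

Both methods return an unrooted binary tree that maximizes the sum of the empirical scores of its quartets. If a tree $\cC$ uniquely maximizes the sum of the expected scores, then by the strong law of large numbers the output is almost surely eventually $\cC$. We then say that the method \emph{converges} to $\cC$. The conclusion also holds for a constrained search that includes the complete single-copy input trees, since such a tree has topology $\cC$ with positive probability.

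\begin{observ}\label{obs:reduce}
Let $\cC$ be a target caterpillar and $g>0$. Suppose that on every four species that meet both $U$ and $V$, the expected score of the quartet of $\cC$ exceeds the other two by at least $g$. Suppose that on every other four species the expected scores differ by at most $g/n^4$. Then $\cC$ is the unique maximizer.
\end{observ}
\begin{proof}
The quartets that meet both clades determine the split $U|V$ and the rooted triples on each side, and hence determine $\cC$. Any other tree loses at least $g$ on these quartets and gains less than $g$ on the rest.
\end{proof}

\begin{observ}\label{obs:cont}
For fixed lengths, $\Phi(q)$ is a continuous function of the nonnegative intensities.
\end{observ}
\begin{proof}
The unpruned history has a density that is a product of factors $\alpha_e^{j}\beta_e^{k}e^{-(\alpha_e+\beta_e)x}$. By Scheff\'e's lemma its law is continuous in total variation. The total weight is at most $N_AN_BN_CN_D$, whose second moment is locally bounded.
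\end{proof}

\section{Quartet probabilities under b-MSC}
Fix $L$ and four of its leaves. Let $q_L$ be their quartet in $L$, and let $v$ be the lowest vertex of $L$ that is ancestral to at least three of them. Let $h$ be the probability, given $L$, that no two of the four gene lineages coalesce below $v$. The following is the familiar exchangeability argument~\cite{ADR,ME}, applied to the whole locus tree.

\begin{lemma}\label{lem:quartet}
$P[q\in G\mid L]=h/3+(1-h)\one[q=q_L]$. Moreover, $h=0$ if some bound has exactly two of the four leaves below it.
\end{lemma}
\begin{proof}
A coalescence of two of the lineages below $v$ produces $q_L$. The conditioning involves only numbers of lineages. So, if there is no such coalescence, the three or four sampled lineages at $v$ are exchangeable and the quartet is uniform. A bound as in the statement forces a coalescence below $v$.
\end{proof}

Put $\chi=\one[q_L=\qab]-\one[q_L=\qac]$. Lemma~\ref{lem:quartet} gives
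\begin{equation}\label{eq:gap}
\Phi(\qab)-\Phi(\qac)=\langle(1-h)\chi\rangle .
\end{equation}

\subsection{The effect of unsampled lineages}\label{sec:path}
Consider the coalescent on a single path, with time $t\in[0,T]$ running upwards. There are $k\ge1$ lineages at time $0$, and one of them is marked. Single lineages enter at finitely many fixed times in $(0,T)$, two of which are $u<v$. Let $Z_t(j)$ be the probability of having one lineage at time $T$, given $j$ lineages just after time $t$. Conditioned on one lineage at time $T$, let $h(k)$ be the probability that the marked lineage and the lineage entering at $u$ are still distinct at time $v$.

\begin{lemma}\label{lem:mono}
$h(k)$ is nondecreasing in $k$.
\end{lemma}
\begin{proof}
The conditioned process is a Doob transform (compare~\cite{Carson,TLP}). When $j$ lineages are present at time $t$, each pair coalesces at rate $\sigma_t(j)=Z_t(j-1)/Z_t(j)$.

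We claim that $\sigma_t(j)$ is nonincreasing in $j\ge2$ for $t<v$. Start an unconditioned coalescent at time $t$ with lineages $1,2,\dots$, and add the later entrants at their times. Let $I_i$ indicate that lineage $i$ and all the later entrants have a common ancestor by time $T$. There is at least one later entrant, so sampling consistency of the coalescent~\cite{Kingman} gives $Z_t(j)=P[I_1=\dots=I_j=1]$. The sequence $(I_i)$ is exchangeable. By de Finetti's theorem, $Z_t(j)=\E\xi^j$ for a random $\xi\in[0,1]$. The Cauchy--Schwarz inequality gives $Z_t(j)^2\le Z_t(j-1)Z_t(j+1)$, which is the claim.

Let $J_t$ be the chain that starts at $k$ and increases by one at each entry time. From state $j$ it decreases by one at rate $\binom j2\sigma_t(j)$ before $u$, and at rate $\big(\binom j2-1\big)\sigma_t(j)$ between $u$ and $v$. These rates are bounded on $[0,v]$. Treating the coalescence of the two distinguished lineages as killing, we obtain
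\[
h(k)=\E\exp\Big(-\int_u^v\sigma_t(J_t)\,dt\Big).
\]
Run copies of $J$ from $k$ and from $k+1$ independently until they meet, and together afterwards. They stay ordered, so the claim gives $h(k)\le h(k+1)$.
\end{proof}

Now let the initial number $K\ge1$ be random, with law $w$ before conditioning. The conditional probability that the two lineages are distinct at $v$ becomes
\begin{equation}\label{eq:mix}
h_w=\frac{\sum_kw(k)Z_0(k)h(k)}{\sum_kw(k)Z_0(k)}.
\end{equation}
Sampling consistency gives $Z_0(k)\le Z_0(1)$. Together with Lemma~\ref{lem:mono}, this yields
\begin{equation}\label{eq:sandwich}
0\le h_w-h(1)\le 1-w(1).
\end{equation}

\begin{lemma}\label{lem:strict}
For every $y>0$ there are $\kappa,\tau_0>0$ with the following property. Suppose that $u$ and $v$ are the only entry times, that $u\in[y/2,y]$, and that $v-u$ and $T-v$ lie in $[\tau,3\tau]$ for some $\tau\le\tau_0$. Then
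\[
h_w-h(1)\ge\kappa\tau\,(1-w(1)).
\]
\end{lemma}
\begin{proof}
Put $\delta=v-u$ and $\gamma=T-v$. Let $H_j$ be the conditional probability that the two lineages are distinct at $v$, given $j$ lineages just after $u$. Up to factors $1+O(x)$, the values $g_{2,1}(x)$, $g_{3,2}(x)$, $g_{3,1}(x)$ and $g_{4,1}(x)$ are $x$, $3x$, $\frac32x^2$ and $3x^3$. Splitting by the number of coalescences between $u$ and $v$, we get
\[
Z_u(2)=\big(\tfrac32\gamma^2+\delta\gamma\big)(1+O(\tau)),\qquad
Z_u(3)=\big(3\gamma^3+\tfrac92\delta\gamma^2+\tfrac32\delta^2\gamma\big)(1+O(\tau)).
\]
The distinguished pair stays apart in the first term of each sum, and in two thirds of the second term of $Z_u(3)$. Hence
\[
H_2=\frac{3\gamma}{3\gamma+2\delta}+O(\tau),\qquad H_3=\frac{2\gamma}{2\gamma+\delta}+O(\tau).
\]
The main terms differ by $\gamma\delta/((2\gamma+\delta)(3\gamma+2\delta))\ge1/135$. Since $h(1)=H_2$, for small $\tau$ we have
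\[
h(2)-h(1)=\frac{e^{-u}Z_u(3)}{e^{-u}Z_u(3)+(1-e^{-u})Z_u(2)}\,(H_3-H_2)\gtrsim\tau .
\]
Finally, $g_{k,1}(y/2)Z_0(1)\le Z_0(k)\le Z_0(1)$, and $\inf_kg_{k,1}(y/2)>0$ because the coalescent comes down from infinity~\cite{Kingman}. The lemma follows from \eqref{eq:mix}, as $h(k)\ge h(2)$ for $k\ge2$.
\end{proof}

\subsection{Core observations}\label{sec:core}
Let $U$ be a root clade with at least two species, and let $Y$ be the edge of $S$ directly above it. The $l$ loci present at the bottom of $Y$, before pruning, are the \emph{$U$-lineages}. Let $F_1,\dots,F_l$ be the duplication-loss histories below them, and let $\cY$ be the rest of the unpruned history. Given $\cY$, the $F_i$ are independent and identically distributed. A sample is \emph{separated} if its genes from $U$ descend from distinct $U$-lineages.

Let $I$ be the set of $U$-lineages used by a separated sample. A \emph{shuffle} permutes the histories $F_i$, $i\in I$, and carries the sampled genes along. For each fixed $I$, a shuffle preserves the law of the history and the weight of the sample. All lineages in $I$ survive, so it also preserves $L$ and its bounds outside these histories. We may therefore average over shuffles in \eqref{eq:gap}.

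If a separated sample forms a rooted caterpillar in $L$, let $u$ be the vertex that joins its cherry, and let $\cB$ be the block of $u$. If there is a bound between $u$ and $v$, then $h=0$. Otherwise $h$ is determined by the process in $\cB$. Recall that $\cB$ contains at most one $U$-lineage.

\begin{lemma}\label{lem:four}
If $A,B,C,D\in U$, then $\langle(1-h)\chi;\text{separated}\rangle=0$.
\end{lemma}
\begin{proof}
If the sample forms a balanced tree in $L$, the root of that tree is a duplication, so $h=0$ before and after every shuffle. If it forms a caterpillar, choose three members of $I$ outside $\cB$. Shuffling these three leaves $h$ unchanged. In both cases we have six shuffles that keep $h$ fixed and give each value of $q_L$ twice.
\end{proof}

Now let $A,B,C\in U$ and $D\in V$. Call an event $\cE$ \emph{admissible} if
\begin{itemize}
\item it is invariant under permuting the histories of the surviving $U$-lineages, and
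\item on $\cE$, the genes of $U$ form a clade of $L$, and no bounded block branches at the root of $S$.
\end{itemize}
On such an event, a separated sample forms a caterpillar with outgroup $d$, and $u$ and $v$ are duplications. A sampled gene is \emph{central} if $\cB$ is bounded and contains both $v$ and the $U$-lineage of that gene. At most one gene is central, and it belongs to the cherry.

Suppose that there is a central gene. Above the bottom of $Y$ the block $\cB$ is a path, which the other two genes from $U$ enter as single lineages at $u$ and $v$. This is the setting of Section~\ref{sec:path}, where $K$ is the number of gene lineages of $\cB$ at the bottom of $Y$. Thus $h=h_w$, and $w$ is determined by the history $F_i$ that contains the central gene. We write $h^\circ=h(1)$, which shuffles do not change. For $X\in\{A,B,C\}$ define
\[
\eta_X=\langle h-h^\circ;\ \cE,\ \text{separated},\ \text{the gene from $X$ is central}\rangle .
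\]
By \eqref{eq:sandwich}, every term of $\eta_X$ is nonnegative.

\begin{lemma}\label{lem:three}
If $A,B,C\in U$, $D\in V$, and $\cE$ is admissible, then
\[
\langle(1-h)\chi;\ \cE,\ \text{separated}\rangle=\tfrac12(\eta_C-\eta_B).
\]
\end{lemma}
\begin{proof}
Sum over the six shuffles. If no gene is central, then $h$ is constant and $\chi$ sums to zero.

Otherwise each of $a,b,c$ is central in two shuffles, with values $h_a,h_b,h_c$ of $h$, and it forms the cherry once with each of the other two genes. The sum of $(1-h)\chi$ is $0$ over the shuffles with $a$ central, $1-h_b$ over those with $b$ central, and $-(1-h_c)$ over those with $c$ central. The total is $(h_c-h^\circ)-(h_b-h^\circ)$. The same six shuffles contribute $2(h_c-h^\circ)$ to $\eta_C$ and $2(h_b-h^\circ)$ to $\eta_B$.
\end{proof}

We will bound $\eta_X$ from below on one explicit event, shown in Figure~\ref{fig:skel}. Let $y=\omega(Y)$ and $\tau\le\min(\tau_0,y/10)$, and suppose that exactly one surviving locus enters $Y$. The pruned tree on $Y$ is a \emph{skeleton} if
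\begin{itemize}
\item it has exactly three branchings $z_1,z_2,z_3$, at distances in $[0,\tau]$, $[2\tau,3\tau]$ and $[4\tau,5\tau]$ from the top of $Y$, and
\item $z_2$ is on the daughter side of $z_1$, and $z_3$ is on the mother side of $z_2$.
\end{itemize}
Its four $U$-lineages are $o$ (mother side of $z_1$), $k$ (daughter side of $z_2$), $j$ (daughter side of $z_3$), and $i$ (mother side of $z_3$). The skeleton is \emph{clean} if the only bound on the path from $z_1$ to $i$ is that of $z_1$. Under (R1) every skeleton is clean. In a clean skeleton, a sample that uses $i,j,k$ has its central gene below $i$, and Lemma~\ref{lem:strict} applies to it.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.85]
\draw[thick] (0,4.2)--(0,3.6)--(-2,0);
\draw[line width=2pt,blue] (0,3.6)--(1,3)--(1,-0.6)--(0.6,-1.2);
\draw[thick] (1,-0.6)--(1.4,-1.2);
\draw[thick] (1,3)--(4.5,0);
\draw[thick] (1,2.2)--(2.8,0);
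\draw[dashed] (-3,0)--(5.5,0) node[right] {bottom of $Y$};
\foreach \x/\y in {0.15/3.51,1.18/2.85,1.14/2.03,1.1/-0.75} {\fill[red] (\x,\y) circle (2.6pt);}
\node[left] at (0,3.7) {$z_1$};
\node[left] at (1,2.85) {$z_2$};
\node[left] at (1,2.2) {$z_3$};
\node[above left] at (-2,0) {$o$};
\node[above left] at (1,0) {$i$};
\node[above right] at (2.8,0) {$j$};
\node[above right] at (4.5,0) {$k$};
\end{tikzpicture}
\caption{A clean skeleton. Red dots are bounds, and the thick path is the block $\cB$. A second gene below $i$ delays coalescence with the lineage that enters from $j$.}
\label{fig:skel}
\end{figure}

\begin{observ}\label{obs:skel}
Let $b(t)$ be the birth rate of the pruned tree, per coalescent unit, at distance $t$ from the top of $Y$. If $b\ge\kappa/\tau$ on $[0,5\tau]$ and $\int_0^yb\le\kappa'$, then, given survival, a skeleton occurs with probability at least $\kappa^3e^{-4\kappa'}$.
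\end{observ}
Indeed, there are never more than four lineages, so the three branching times have density at least $b(t_1)b(t_2)b(t_3)e^{-4\kappa'}$.

\section{Inconsistency of ASTRAL-one and ASTRAL-multi}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $S$ be a species tree with arbitrary positive edge lengths, and let $\cC$ be any target caterpillar for $S$. Under either reading of the DLCoal model, there is a nonempty open set of positive edge-specific rates for which ASTRAL-one and ASTRAL-multi both converge to $\cC$.
\end{theorem}

\begin{corollary}\label{cor:rf}
If $S$ is not the balanced tree on four leaves, then for suitable edge-specific rates both methods converge to a wrong tree that shares no nontrivial split with $S$ other than $U|V$. If one root clade is a single species, no nontrivial split is shared.
\end{corollary}
\begin{proof}
Some root clade has $m\ge3$ species. In each such clade, choose $X_1$ and $X_2$ on different sides of its top vertex. Then no set $\{X_1,\dots,X_j\}$ with $2\le j<m$ is a side of a split of $S$.
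\end{proof}

The construction is a burst of duplications followed by heavy loss. Let $\Lambda$ be large, and put $\eps=e^{-\Lambda}$. In each root clade with at least two species, assign intensities
\begin{equation}\label{eq:rates}
\begin{array}{ll}
(\Lambda,0)&\text{to the edge directly above the clade,}\\[2pt]
(s_X,\beta_X)\in[0,1]\times[\Lambda-1,\Lambda+1]&\text{to the external edge of each species $X$.}
\end{array}
\end{equation}
All other intensities are zero. Put $\pi=1$ under (R1) and $\pi=\eps$ under (R2). In this section constants depend only on $S$ and its lengths. Theorem~\ref{thm:main} reduces to the following statement about quartets, in which $U$ and $V$ may be interchanged.

\begin{theorem}\label{thm:quartets}
There are $\kappa_1,\kappa_2>0$ such that, for intensities \eqref{eq:rates} with $\Lambda$ large enough, the following hold for both methods.
\begin{enumerate}
\item[(i)] If $A,B\in U$ and $C,D\in V$, then $\Phi(\qab)-\Phi(\qac)\ge\kappa_1$.
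\item[(ii)] If $A,B,C\in U$ and $D\in V$, then
\[
\Phi(\qab)-\Phi(\qac)\ge\pi\big(\kappa_1s_C\Lambda^{-2}-\kappa_2s_B-\kappa_2\Lambda\eps\big).
\]
\item[(iii)] If $A,B,C,D\in U$, then $|\Phi(\qab)-\Phi(\qac)|\le\kappa_2\pi\Lambda\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In a root clade ordered as $X_1,\dots,X_m$, take $s_{X_j}=\Lambda^{-3(m-j)}$ and $\beta_{X_j}=\Lambda$. Consider three species of one clade, of which $C$ comes last, and a species $D$ of the other clade. Then $\cC$ displays $\qab$, and $s_A,s_B\le\Lambda^{-3}s_C$. Apply (ii), and apply it again with $A$ and $B$ exchanged. For large $\Lambda$, the quartet $\qab$ beats both alternatives by a margin $\gtrsim\pi\Lambda^{-3n}$. By (i), the quartets of $\cC$ with two species in each clade have at least such a margin.

The differences in (iii) are exponentially smaller. By Observation~\ref{obs:reduce}, $\cC$ is the unique maximizer for large $\Lambda$. By Observation~\ref{obs:cont}, it remains so for all nearby positive intensities.
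\end{proof}

The rest of this section proves Theorem~\ref{thm:quartets}.

\subsection{Basic estimates}\label{sec:basic}
Let $N_{X,i}$ be the number of genes of species $X\in U$ below the $U$-lineage $i$. There are no duplications or losses between $Y$ and the external edges. Hence, given $\cY$, the histories on the external edges are independent over both $X$ and $i$. By Section~\ref{sec:bd},
\begin{equation}\label{eq:mom}
\E N_{X,i}\lesssim\eps,\qquad \E[N_{X,i}(N_{X,i}-1)]\lesssim s_X\eps,\qquad \E\,l^{r}\lesssim\eps^{-r}\quad(1\le r\le4).
\end{equation}
In particular, $\E N_X\lesssim1$ for every species.

Put $x=s_X+\beta_X$. A locus crosses the external edge of $X$ with no event with probability $e^{-x}\gtrsim\eps$. It crosses with exactly one duplication and no loss with probability $s_Xe^{-x}(1-e^{-x})/x\gtrsim s_X\eps/\Lambda$. Thus a $U$-lineage survives with probability $\rho\asymp\eps$. Given survival, for any prescribed $X\in U$,
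\begin{enumerate}
\item[(a)] it leaves exactly one gene, in $X$, with probability $\gtrsim1$;
\item[(b)] it leaves exactly two genes, both in $X$, through one duplication and no loss on that external edge, with probability $\gtrsim s_X/\Lambda$.
\end{enumerate}

Take $\tau=y/\Lambda$. By \eqref{eq:surv}, a locus at distance $t$ from the top of $Y$ survives with probability $p(t)\asymp e^{-t/\tau}$, and $b(t)=p(t)/\tau$. By Observation~\ref{obs:skel}, a skeleton occurs with probability $\gtrsim1$. Under (R2) it is clean with conditional probability at least $e^{-\Lambda}$, because further bounds arise on the path at rate at most $1/\tau$. Under both readings, therefore,
\begin{equation}\label{eq:clean}
P[\text{clean skeleton}]\gtrsim\pi .
\end{equation}

The duplication-loss histories on the two sides of the root are independent. A skeleton on the side of $V$, together with (a), shows that any one or two species of $V$ all have genes with probability $\gtrsim1$. If $V$ is a single species, it always has one gene. Finally, the root of $S$ is crossed by a single locus, which lies in the top block. So the sure event is admissible, and we take it as $\cE$.

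\subsection{Two species in each root clade}
Here $q_L=\qab$ for every sample, so \eqref{eq:gap} equals $\langle1-h\rangle$. Consider a skeleton in which each of $o,i,j,k$ leaves one gene, with the genes of $i$ and $j$ in $A$ and $B$. Require also that $C$ and $D$ have genes. This event has probability $\gtrsim1$. The samples that use $i$ and $j$ have total weight $\gtrsim1$, and they have $h=0$ because of the bound of $z_1$. This proves (i).

\subsection{Three or four species in one root clade}
Let $r\in\{3,4\}$ be the number of sampled species in $U$. Fix $\cY$, and prescribe the $U$-lineages of the $r$ genes, allowing repetitions. By independence over species and exchangeability over lineages, the expected total weight of the corresponding samples is the same for all $l^r$ prescriptions. By \eqref{eq:mom} it is $\lesssim\eps^r$, apart from a factor $N_D$ when $r=3$. That factor is independent of the history on the side of $U$ and has bounded mean, so we omit it from upper bounds. We split \eqref{eq:gap} by the number of $U$-lineages used.

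\subsubsection{At most $r-2$ lineages}
There are $O(l^{r-2})$ such prescriptions. Their contribution has absolute value $\lesssim\eps^r\,\E\,l^{r-2}\lesssim\eps^2$.

\subsubsection{Exactly $r-1$ lineages}
Exactly two genes share a $U$-lineage, and $q_L$ pairs these two genes. Each of the three quartets arises from equally many prescriptions, so the terms $\chi$ in $(1-h)\chi$ cancel. It remains to bound the weight of the samples with $h>0$. Under (R1) the bound $\eps^r\,\E\,l^{r-1}\lesssim\eps$ suffices.

Under (R2), number the loci on $Y$ in order of creation. Given $l$, the mother of locus $j\ge2$ is uniform on $1,\dots,j-1$, independently over $j$. So locus $j$ has on average $1+\frac12+\dots+\frac1{j-1}$ ancestors in the mother-daughter relation. Summing over $j$, the expected number of ancestor-descendant pairs is at most $l\ln l$.

Suppose that the shared locus is not an ancestor of another locus used by the sample. Then it is not the original locus, and its creation is a bound with exactly two sampled genes below it. Hence $h=0$. The samples with $h>0$ therefore have weight
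\[
\lesssim\eps^r\,\E[l^{r-2}\ln l]\lesssim\Lambda\eps^2,
\]
where we used $\ln l\le\Lambda+\eps l$. Under both readings, the samples that are not separated contribute $O(\pi\Lambda\eps)$ in total.

\subsubsection{Exactly $r$ lineages}
For $r=4$ the contribution is zero by Lemma~\ref{lem:four}, which proves (iii). For $r=3$ it is $(\eta_C-\eta_B)/2$ by Lemma~\ref{lem:three}. Thus (ii) follows from the next lemma.

\begin{lemma}\label{lem:eta}
$\pi s_X\Lambda^{-2}\lesssim\eta_X\lesssim\pi(s_X+\eps)$ for each $X\in\{A,B,C\}$.
\end{lemma}
\begin{proof}
All terms of $\eta_X$ are nonnegative, so for the lower bound we may restrict to one event. Take a clean skeleton in which $i$ leaves two genes in $X$ as in (b). Let $j$ and $k$ leave one gene each, in the other two sampled species of $U$. Let $o$ leave one gene, and let $D$ have a gene. By \eqref{eq:clean}, (a) and (b), this event has probability $\gtrsim\pi s_X/\Lambda$.

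The samples that use $i,j,k$ have total weight $\gtrsim1$. Before conditioning on the bound of $\cB$, the two genes below $i$ reach $Y$ as distinct lineages with probability at least $e^{-\Delta}$, where $\Delta$ is the height of $S$ in coalescent units. Lemma~\ref{lem:strict} gives $h-h^\circ\gtrsim\tau\gtrsim1/\Lambda$, and the lower bound follows.

For the upper bound, let $N^{(i)}=\sum_{X'\in U}N_{X',i}$. By \eqref{eq:sandwich}, a term of $\eta_X$ vanishes unless the lineage $i$ of the central gene has $N^{(i)}\ge2$. By \eqref{eq:mom},
\[
\E\big[N_{X,i}\one[N^{(i)}\ge2]\big]\le\E\big[N_{X,i}(N^{(i)}-1)\big]\lesssim\eps(s_X+\eps).
\]
So each ordered triple of distinct $U$-lineages contributes $\lesssim\eps^3(s_X+\eps)$. Under (R1) we sum over at most $l^3$ triples. Under (R2), the lineage $i$ must be the mother locus at the duplication $v$, where the other two lineages meet. It is thus determined by $\cY$ and those two lineages, and at most $l^2$ triples contribute. The bound now follows from \eqref{eq:mom}.
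\end{proof}

This completes the proof of Theorem~\ref{thm:quartets}.

\section{Non-identifiability from sampled trees}
The \emph{sampled tree} of a gene family is the unrooted topology obtained by keeping one uniformly chosen gene from each species that has one. It records which species are present, and it is all that ASTRAL-one uses.

\begin{theorem}\label{thm:nonid}
Let $S=(((A,B),C),D)$ have any positive edge lengths with $\omega(A)=\omega(B)$. Under either reading, there are nonnegative edge-specific rates for which the law of the sampled tree is invariant under all permutations of $A,B,C$. Consequently, for every $f>0$, no method that sees only sampled trees is consistent over all four-taxon species trees with edge-specific rates and all lengths at least $f$.
\end{theorem}
\begin{proof}
Let $Y$ be the edge above $\{A,B,C\}$. For $\theta\in[0,1]$, give $Y$ the intensities $(\theta\Lambda,0)$, and give the external edges of $A$ and $B$ the intensities $(\theta,\theta\Lambda)$. Give the external edge of $C$ the intensities $(0,\beta(\theta))$, where $e^{-\beta(\theta)}$ is the probability that a locus survives the external edge of $A$. All other intensities are zero. By symmetry, $\Phi(\qac)=\Phi(\qad)$ for every $\theta$.

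At $\theta=0$ the model is the MSC, so $\Phi(\qab)>\Phi(\qac)$. At $\theta=1$ we have $e^{-\Lambda}\le e^{-\beta(1)}\le e^{1-\Lambda}$, so the intensities have the form \eqref{eq:rates} with $s_B=1$ and $s_C=0$. Theorem~\ref{thm:quartets}(ii), with $B$ and $C$ exchanged, gives $\Phi(\qab)<\Phi(\qac)$ for large $\Lambda$. By Observation~\ref{obs:cont}, the three ASTRAL-one scores are equal for some $\theta$.

For this $\theta$, the three sampled trees with four leaves are equally likely. A sampled tree with fewer leaves is determined by its leaf set. Species $D$ is always present. Given $l$, the species $A,B,C$ are present independently and with equal probabilities. This proves the invariance. Permuting the labels $A,B,C$ now gives three different unrooted species trees with the same law of the sampled tree.
\end{proof}

Theorem~\ref{thm:nonid} does not concern methods that use the full multi-copy gene trees.

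\section{Constant rates on a clock-like species tree}\label{sec:clock}
We now use the same rates on all edges and require the durations to be ultrametric. The lengths then differ from the durations only through the population sizes.

\begin{theorem}\label{thm:clock}
Assume reading (R1), and fix rates $\lambda=\mu>0$ common to all edges. Fix a rooted species tree topology, positive lengths for its non-external edges, a target caterpillar $\cC$, and $f>0$. There are external edge lengths of at least $f$, and positive ultrametric durations and edge-specific population sizes that realize all these lengths, for which ASTRAL-one converges to $\cC$.
\end{theorem}
\begin{proof}
Let $M$ be large. We choose intensities with $\alpha_e=\beta_e$ on every edge. The root edge gets $\sqrt M$. In a root clade with at least two species, the edge above the clade and all external edges get $M$. The edge of a one-species root clade gets $2M$. For now the other edges get $0$. Constants below depend on $n$ and the non-external lengths, but not on $M$ or the external lengths. Recall that the ASTRAL-one weights sum to at most one.

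\paragraph{A typical event.}
Let $l_0$ be the number of loci at the root of $S$. Its first three factorial moments are $1$, $2\sqrt M$ and $6M$. Each of these loci survives in $U$ and in $V$ independently, with probabilities $p_U,p_V\asymp1/M$. Let $\cE_0$ be the event that exactly one of them survives in $U$, exactly one survives in $V$, and these two are different. Then
\[
P[\cE_0]=p_Up_V\,\E\Big[l_0(l_0-1)\big((1-p_U)(1-p_V)\big)^{l_0-1}\Big]=p_Up_V\big(2\sqrt M+O(1)\big)\asymp M^{-3/2}.
\]
If both clades have genes and $\cE_0$ fails, then one locus survives on both sides or three loci survive. This has probability at most $p_Up_V\big(1+6M(p_U+p_V)\big)\lesssim M^{-2}$. Given $\cE_0$, the two surviving histories are independent, each conditioned on survival.

Let $|U|\ge2$. Since $\E\,l=1$, the probability that some $U$-lineage survives in two species is $\lesssim M^{-2}$. Let $\cE$ be the event that $\cE_0$ holds and no $U$-lineage survives in two species. This event is admissible, and on it all samples are separated. By Lemmas~\ref{lem:four} and~\ref{lem:three},
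\begin{equation}\label{eq:clockgap}
\Phi(\qab)-\Phi(\qac)=
\begin{cases}
O(M^{-2})&\text{if }A,B,C,D\in U,\\
\frac12(\eta_C-\eta_B)+O(M^{-2})&\text{if }A,B,C\in U,\ D\in V.
\end{cases}
\end{equation}

Fix $\tau=\min(\tau_0,y/10)$. A $U$-lineage survives with probability $\rho\asymp1/M$, so \eqref{eq:surv} gives $b(t)\asymp1$ on $Y$. By Observation~\ref{obs:skel}, a skeleton has probability $\gtrsim1$ given $\cE_0$. Say that a $U$-lineage has \emph{type} $X$ if it leaves at least two genes, all in $X$. Given survival, each type has probability $\gtrsim1$.

In particular, let $A,B\in U$ and $C,D\in V$. Given $\cE_0$, all four species have genes with probability $\gtrsim1$. On $\cE_0$ the two clades are joined by a duplication, so $q_L=\qab$ and $h=0$. Hence, for large $M$,
\begin{equation}\label{eq:clocktwo}
\Phi(\qab)-\Phi(\qac)\gtrsim M^{-3/2}.
\end{equation}

\paragraph{Lower bound on $\eta_X$.}
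Take $\cE_0$ and a skeleton in which $i$ has type $X$, the lineages $j$ and $k$ have the types of the other two sampled species of $U$, and $o$ has the type of $k$. Require that $D$ has a gene. This event lies in $\cE$ and has probability $\gtrsim M^{-3/2}$. By symmetry between $o$ and $k$, the samples that use $i,j,k$ have expected total weight $1/2$ on it.

The highest branching below $i$ belongs to $\cB$, and at least two gene lineages leave it. Therefore $1-w(1)\gtrsim e^{-\omega(X)}$, and Lemma~\ref{lem:strict} gives
\begin{equation}\label{eq:clocklow}
\eta_X\ge\kappa_3e^{-\omega(X)}M^{-3/2}
\end{equation}
for a constant $\kappa_3>0$.

\paragraph{Upper bound on $\eta_X$.}
Assume $\omega(X)\ge4$. Let $\psi_i$ be the probability that at least two gene lineages of $F_i$ reach the top of the external edge of $X$, given $F_i$ and conditioning only on the bounds within that edge. It is zero if $N_{X,i}=0$. On $\cE$ the lineage $i$ of the central gene survives only in $X$, so \eqref{eq:sandwich} gives $h-h^\circ\le\psi_i$. One locus at the top of $Y$ produces on average one $U$-lineage. Hence
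\[
\eta_X\le\E\Big[\one[\cE_0]\sum_i\psi_i\Big]=\frac{P[\cE_0]\,\E\psi_1}{p_U}\lesssim M^{-3/2}\,\E[\psi_1\mid N_{X,1}>0].
\]

Parametrize the external edge by $x\in[0,1]$ from its top. Given survival, the pruned tree branches at rate $M/(1+M(1-x))$, which is at most $2$ for $x\le1/2$. So it branches in the top fraction $\omega(X)^{-1/2}$ of the edge with probability at most $2\omega(X)^{-1/2}$. If it does not, all gene lineages share a population for $\omega(X)^{1/2}$ coalescent units. Their mean time to a common ancestor is less than $2$, so $\psi_1\le2\omega(X)^{-1/2}$ by Markov's inequality. Thus, for a constant $\kappa_4$,
\begin{equation}\label{eq:clockup}
\eta_X\le\kappa_4\,\omega(X)^{-1/2}M^{-3/2}.
\end{equation}

\paragraph{Choice of parameters.}
In a root clade ordered as $X_1,\dots,X_m$, put $\omega(X_m)=\max(f,4)$. For $j=m-1,\dots,1$ choose $\omega(X_j)\ge\omega(X_{j+1})$ so large that
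\[
\kappa_4\,\omega(X_j)^{-1/2}\le\tfrac12\kappa_3e^{-\omega(X_{j+1})}.
\]
These choices do not depend on $M$. By \eqref{eq:clockgap}--\eqref{eq:clockup}, for large $M$ every quartet of $\cC$ that meets both clades wins by at least a fixed positive multiple of $M^{-3/2}$. The scores within one clade differ by $O(M^{-2})$. By Observation~\ref{obs:reduce}, $\cC$ is the unique maximizer for large $M$.

Finally, give the edges of intensity $0$ a small positive intensity, and reduce the intensities of the external edges so that every path from the root to a leaf still has total $2M$. By Observation~\ref{obs:cont}, $\cC$ remains the unique maximizer. The durations $t_e=\alpha_e/\lambda$ are positive and ultrametric. The population size of each edge $e$ is then chosen to give it the length $\omega(e)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ADR} E.~S. Allman, J.~H. Degnan, and J.~A. Rhodes. Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. \emph{J. Math. Biol.}, 62:833--862, 2011.

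\bibitem{Carson} J.~Carson, A.~Ledda, L.~Ferretti, M.~Keeling, and X.~Didelot. The bounded coalescent model: conditioning a genealogy on a minimum root date. \emph{J. Theor. Biol.}, 548:111186, 2022.

\bibitem{DR} J.~H. Degnan and N.~A. Rosenberg. Discordance of species trees with their most likely gene trees. \emph{PLoS Genet.}, 2:e68, 2006.

\bibitem{HLR} M.~Hill, B.~Legried, and S.~Roch. Species tree estimation under joint modeling of coalescence and duplication: sample complexity of quartet methods. \emph{Ann. Appl. Probab.}, 32, 2022. arXiv:2007.06697.

\bibitem{Kendall} D.~G. Kendall. On the generalized ``birth-and-death'' process. \emph{Ann. Math. Statist.}, 19:1--15, 1948.

\bibitem{Kingman} J.~F.~C. Kingman. The coalescent. \emph{Stochastic Process. Appl.}, 13:235--248, 1982.

\bibitem{Leg} B.~Legried. Anomaly zones for uniformly sampled gene trees under the gene duplication and loss model. arXiv:2309.01663.

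\bibitem{LMWR} B.~Legried, E.~K. Molloy, T.~Warnow, and S.~Roch. Polynomial-time statistical estimation of species trees under gene duplication and loss. \emph{J. Comput. Biol.}, 28:452--468, 2021.

\bibitem{ME} A.~Markin and O.~Eulenstein. Quartet-based inference methods are statistically consistent under the unified duplication-loss-coalescence model. arXiv:2004.04299, 2020.

\bibitem{ASTRAL} S.~Mirarab, R.~Reaz, M.~S. Bayzid, T.~Zimmermann, M.~S. Swenson, and T.~Warnow. ASTRAL: genome-scale coalescent-based species tree estimation. \emph{Bioinformatics}, 30:i541--i548, 2014.

\bibitem{NMH} S.~Nee, R.~M. May, and P.~H. Harvey. The reconstructed evolutionary process. \emph{Phil. Trans. R. Soc. Lond. B}, 344:305--311, 1994.

\bibitem{RSM} M.~Rabiee, E.~Sayyari, and S.~Mirarab. Multi-allele species reconstruction using ASTRAL. \emph{Mol. Phylogenet. Evol.}, 130:286--296, 2019.

\bibitem{RK} M.~D. Rasmussen and M.~Kellis. Unified modeling of gene duplication, loss, and coalescence using a locus tree. \emph{Genome Res.}, 22:755--765, 2012.

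\bibitem{RNW} S.~Roch, M.~Nute, and T.~Warnow. Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. \emph{Syst. Biol.}, 68:281--297, 2019.

\bibitem{SYA} C.~Sol\'is-Lemus, M.~Yang, and C.~An\'e. Inconsistency of species tree methods under gene flow. \emph{Syst. Biol.}, 65:843--851, 2016.

\bibitem{TLP} B.~Tang, S.~Li, and J.~A. Palacios. Phylodynamic inference with the bounded coalescent: a point process perspective. arXiv:2609.29035, 2026.

\bibitem{Yan} Z.~Yan, M.~L. Smith, P.~Du, M.~W. Hahn, and L.~Nakhleh. Species tree inference methods intended to deal with incomplete lineage sorting are robust to the presence of paralogs. \emph{Syst. Biol.}, 71:367--381, 2022.
\end{thebibliography}

\end{document}
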